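# Relative-Error Empirical Mutual Information over Weighted Acyclic Joins, with Tight Exponents under SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-$k$ and filtering queries on empirical mutual information ask for scores with small relative error. The sampling algorithms of Chen and Wang answer them at a cost that grows with the inverse square of the relevant score or threshold, up to a full scan of the dataset. When the dataset is a join of tables with $n$ tuples in total, both bounds can be polynomially larger than $n$.

We remove the dependence on the score. Fix an acyclic schema whose tuples carry polynomially bounded multiplicities. For any two attributes, we estimate their mutual information over the join within a factor $1\pm\epsilon$ in expected time $\tilde O(n/\epsilon^2)$, for all scores and support sizes. For two disjoint sets of attributes, the time is $\tilde O(n^w/\epsilon^2)$, where $w\ge1$ is an explicit width determined by the schema and the two sets. Whenever $w\ge2$, this exponent is optimal under the randomized Strong Exponential Time Hypothesis (SETH), even for polynomial approximation factors. The lower bound uses multiplicities in general, and for every $w\ge2$ it also holds on suitable schemas without them.

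**KEYWORDS:** Empirical Mutual Information; Acyclic Joins; Importance Sampling; Fine-Grained Complexity

## 1 INTRODUCTION

A dataset $\mathcal D$ of $N$ records defines a distribution, that of a uniformly random record. The *empirical mutual information* $I(S;T)$ measures the dependence between attribute sets $S$ and $T$ under this distribution. It is a standard score in feature selection, decision tree learning and structure learning. In these tasks $\mathcal D$ is often defined by a join. For example, joining page visits with purchases on the customer gives a dataset of page–product pairs. Two tables with $n$ tuples can produce $\Theta(n^2)$ such records, and further many-to-many joins raise the exponent.

Chen and Wang [6], building on Wang and Ding [21], introduced top-$k$ and filtering queries on these scores with a relative error $\epsilon$. Their algorithms sample about $1/(\epsilon I)^2$ records, where $I$ is the $k$-th largest score or the threshold, and treat support sizes as constants. A nonzero score can be $1/N$ or smaller, and the sample then grows to the whole dataset. Engines that work directly on joins [18] build the contingency table instead, which can have $\Theta(n^2)$ entries for a single pair of attributes.

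We ask what a relative-error score costs in terms of the *stored* data. For every fixed acyclic schema with polynomially bounded tuple multiplicities, we obtain the following answer.

- **Pairs take near-linear time (Theorem 1).** Any two attributes can be scored in expected time $\tilde O(n/\epsilon^2)$. Both queries of [6] with $h$ candidates therefore take $\tilde O(hn/\epsilon^2)$ time.
- **Sets take time $\tilde O(n^w/\epsilon^2)$ (Theorem 2).** Here $S$ and $T$ are disjoint and $w$ is their *information width* (Definition 3). The width can be 1 even when $S$ spans many tables.
- **The exponent is tight (Theorem 4).** Assume randomized SETH. For every schema and pair of sets with $w\ge2$, time $O(n^{w-\delta})$ does not suffice for any $\delta>0$, even for a polynomial approximation factor.

Approximation is essential in the first result. Under the same assumptions, computing the score of a pair to high precision takes $n^{2-o(1)}$ time (Corollary 2).

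The algorithms rest on two ideas. First, a sum of likelihood ratios over $M$ sampled target values is linear in the contingency table. One pass over the stored tables evaluates this sum for all values of the candidate at once, even when $M$ exceeds $N$. The value of $M$ at which the sum moves away from zero measures the dependence, and these measurements guide an importance sampler. Second, for attribute sets we replace the product of the two marginals, which may be too large to tabulate, by a product distribution assembled from small marginals. The correction terms this creates are all $O(I(S;T))$, so subtracting them preserves relative error.

## 2 PRELIMINARIES

### 2.1 Problem Definition

A *schema* consists of attribute sets $e_1,\dots,e_m$. A *junction tree* is a tree whose nodes are attribute sets, called bags, such that the bags containing any given attribute form a subtree. The schema is *acyclic* if $e_1,\dots,e_m$ can be arranged in a junction tree, called a *join tree*. Two attributes are *adjacent* if some $e_i$ contains both. We write $\mathrm{ind}(U)$ for the largest number of pairwise non-adjacent attributes in $U$.

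Table $R_i$ stores tuples over $e_i$, each with a positive integer multiplicity $\mu_i$. Absent tuples have multiplicity 0, and ordinary relations have all stored multiplicities equal to 1. The join $\mathcal D$ contains each assignment $v$ to all attributes $\prod_i\mu_i(v_{e_i})$ times. We assume that it has $N\ge2$ records.

**Table 1: Frequently used notations.**

| Notation | Description |
|---|---|
| $n$, $N$ | number of stored tuples, number of records in $\mathcal D$ |
| $P_U$ | distribution of the attributes $U$ in a random record |
| $N_{xy},N_x,N_y$ | joint and marginal counts in $\mathcal D$ |
| $\Delta$ | triangular discrimination (Section 3.1) |
| $w$ | information width |
| $\epsilon$, $p_f$ | relative error and failure probability, both in $(0,1)$ |

**Definition 1 (Empirical scores).** For disjoint nonempty attribute sets $S$ and $T$,
$$H(S)=-\sum_sP_S(s)\ln P_S(s),\qquad I(S;T)=\mathrm{KL}(P_{S\cup T}\,\|\,P_S\otimes P_T),$$
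where KL is the Kullback–Leibler divergence. An *$\epsilon$-estimate* of a score $I$ is a number $\hat I$ with $|\hat I-I|\le\epsilon I$.

**Definition 2 (Approximate queries [6]).** Given a target attribute and $h$ candidates, let $s(\alpha)$ be the mutual information between candidate $\alpha$ and the target. Let $s_i^*$ be the $i$-th largest score.

- A *top-$k$ query* returns the candidates $\alpha_1,\dots,\alpha_k$ with the largest estimates $\hat s$, in order. They must satisfy $\hat s(\alpha_i)\ge(1-\epsilon)s(\alpha_i)$ and $s(\alpha_i)\ge(1-\epsilon)s_i^*$.
- A *filtering query* with threshold $\eta>0$ returns every candidate of score at least $(1+\epsilon)\eta$ and none of score below $(1-\epsilon)\eta$.

**Definition 3 (Information width).** Call the attributes outside $S\cup T$ *hidden*, and split them into connected components under adjacency. For a component $C$, let $\partial C$ be the set of attributes in $S\cup T$ adjacent to an attribute of $C$. Call $C$ a *bridge* if $\partial C$ meets both $S$ and $T$. The information width is
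$$w=\max_{\text{bridges }C}\ \max\{\mathrm{ind}(\partial C\cap S),\ \mathrm{ind}(\partial C\cap T)\},$$
and $w=1$ if there is no bridge.

Two single attributes always have width 1. For a larger example, let $S=\{x_1,\dots,x_\ell\}$ and $T=\{t\}$. The join of the tables $R_i(t,x_i)$ has width 1, although $S$ can take $\Theta(n^\ell)$ values. The join of $R_0(J,t)$ with the tables $R_i(J,x_i)$ has width $\ell$.

**Remark.** The schema is fixed and multiplicities are $n^{O(1)}$, so $\log N=O(\log n)$. The notation $\tilde O$ hides constants depending on the schema and factors polynomial in $\log(n/(\epsilon p_f))$.

### 2.2 Existing Solutions

**Sampling.** For constant support sizes, the top-$k$ algorithm of [6] runs in expected time
$$O\!\left(\min\left\{hN,\ \frac{h\log(h\log N/p_f)\log^2N}{\epsilon^2(s_k^*)^2}\right\}\right).$$
On an acyclic join, support sizes are easy to remove from such a bound. One samples records, computes their probabilities exactly, and averages the log-likelihood ratio, as in entropy estimation with probability queries [2]. This takes $\tilde O(n/(\epsilon I)^2)$ time per score. The factor $1/I^2$ is the obstacle.

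**Passes.** A *pass* is one round of message passing on the join tree [1, 24, 25]. After sorting, it takes $O(n)$ arithmetic operations. Given nonnegative tuple weights, it finds for each tuple of a chosen table the total weight of the records using that tuple. It also lets us draw a record in proportion to its weight. By setting weights to zero, we can count and sample under any conjunction of single-attribute conditions.

We use two further standard facts.

**Lemma 1 ([3]; see also [9]).** *In an acyclic schema, every attribute set $U$ is contained in the union of $\mathrm{ind}(U)$ of the sets $e_i$.*

Indeed, the adjacency graph is chordal, hence perfect, and each of its cliques lies in some $e_i$.

**Lemma 2 ([14]).** *Take a junction tree with bags $K_1,\dots,K_r$, rooted at $K_1$. For $j\ge2$, let $Z_j$ be the intersection of $K_j$ with its parent. For a distribution $F$ on $\bigcup_jK_j$, define*
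$$F^*=\prod_{j\ge1}F_{K_j}\Big/\prod_{j\ge2}F_{Z_j}$$
*where all bag marginals are positive, and $F^*=0$ elsewhere. Then $F^*$ is a distribution with the same bag marginals as $F$. It can be sampled by starting at any bag and drawing each further bag conditionally on its already drawn neighbor. If $F$ is a product of nonnegative functions, one per bag, then $F^*=F$.*

## 3 PROPOSED SOLUTION

Let $X$ and $Y$ be disjoint attribute sets. Their *contingency matrix* $(N_{xy})$ has a row for each occurring value of $X$ and a column for each occurring value of $Y$. We access it only through *products*, meaning multiplications of the matrix or its transpose by a nonnegative integer vector.

If $X$ and $Y$ each lie within one table, a product is one pass. To multiply by $g$, scale the multiplicity of each tuple in the table of $Y$ by its entry $g_y$. Then run a pass and group the totals in the table of $X$ by $x$.

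### 3.1 Locating the Dependence

For $a,b\ge0$, let $\Delta(a,b)=(a-b)^2/(a+b)$, with $\Delta(0,0)=0$. For distributions, let $\Delta(p,q)=\sum_y\Delta(p(y),q(y))$, which is at most 2. Put $\varphi(z)=z\ln z-z+1$, so that $\mathrm{KL}(p\|q)=\sum_yq(y)\varphi(p(y)/q(y))$ whenever the support of $q$ contains that of $p$.

The following lemmas are proved in Section 5. The first is a comparison of a standard kind [19].

**Lemma 3.** *Let $b>0$ and $0\le a\le Bb$, and put $\Lambda=\max\{4,3\ln B\}$. Then*
$$\tfrac12\Delta(a,b)\le b\,\varphi(a/b)\le\Lambda\,\Delta(a,b).$$

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let the support of $q$ contain that of $p$, and write $\Delta=\Delta(p,q)$. Draw $y_1,\dots,y_M$ independently from $q$, and let*
$$\Xi=\sum_{i=1}^M\left(\frac{p(y_i)}{q(y_i)}-1\right).$$

*(a) If $M\Delta\le1/4$, then $\Pr[\Xi\le-1/2]\le20M\Delta$.*

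*(b) If $4\le M\Delta\le8$, then $\Pr[\Xi\le-1]\ge c_0$.*

Lemma 4 needs no upper bound on $p/q$. A large ratio that is too rare to be sampled still shows up, because its absence makes $\Xi$ drift downward.

**Main algorithm.** Let $\Delta_x=\Delta(P_{Y|X=x},P_Y)$. All rows share the reference distribution $P_Y$, so one sample of target values serves all of them. Algorithm 1 uses this to estimate every $\Delta_x$ within a constant factor.

**Algorithm 1: Dependence Sampler**

1. Compute all $N_x$ and $N_y$ with two products.
2. For each power of two $M\le16N^4$, repeat the following $\rho=\Theta(\log(N/p_f))$ times.
   - Draw the counts $(c_y)$ of $M$ independent samples from $P_Y$, and set $g_y=\lfloor2c_yN/N_y\rfloor$.
   - With one product, compute $\tilde\Xi_x=\frac1{2N_x}\sum_yN_{xy}g_y-M$ for all $x$.
   - Say that $x$ *fires* if $\tilde\Xi_x\le-1$.
3. Set $\hat\Delta_x=1/M$ for the smallest $M$ at which $x$ fires at least $c_0\rho/2$ times. Set $\hat\Delta_x=0$ if there is no such $M$.
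4. If all $\hat\Delta_x$ are zero, report *independent*. Otherwise return the following distribution $G$.
   - Choose $x$ in proportion to $N_x\hat\Delta_x$, and compute row $x$ with one product.
   - Choose $y$ in proportion to $d_{xy}=\Delta(N_{xy}/N,\ N_xN_y/N^2)$, with each nonzero $d_{xy}$ rounded up to a power of two.

The counts $c_y$ are drawn as successive binomial variables, one per column. Each can be generated exactly in expected time polylogarithmic in $N$ [5, 10]. Apart from the products, the work per product is thus near-linear in the number of rows and columns.

**Theoretical analysis.**

**Lemma 5.** *Algorithm 1 uses $O(\log N\log(N/p_f))$ products. With probability at least $1-p_f$, it reports "independent" exactly when $I(X;Y)=0$, and otherwise*
$$G(x,y)\ge c_1\,d_{xy}/I(X;Y)\quad\text{for all }x,y,\tag{1}$$
*where $c_1=c_0/2560$. Sampling from $G$, or evaluating it at a given point, takes one product.*

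*Proof.* Let $\Xi_x$ be the sum in Lemma 4 for $p=P_{Y|X=x}$ and $q=P_Y$. Since $\sum_yN_{xy}/N_x=1$, rounding gives $\Xi_x-\frac12<\tilde\Xi_x\le\Xi_x$. So $x$ fires if $\Xi_x\le-1$, and only if $\Xi_x<-1/2$.

If $\Delta_x=0$, then $\Xi_x=0$ and $x$ never fires. Otherwise $p$ and $q$ differ by at least $N^{-2}$ somewhere, so $1/(2N^4)\le\Delta_x\le2$. Some tested $M$ then has $4\le M\Delta_x\le8$, and there $x$ fires with probability at least $c_0$. Whenever $M\Delta_x\le c_0/80$, it fires with probability at most $c_0/4$. Apply the Chernoff bound and a union bound over at most $N$ rows and $O(\log N)$ values of $M$. With probability at least $1-p_f$,
$$\Delta_x/8\le\hat\Delta_x\le80\Delta_x/c_0\quad\text{for all }x.$$

On this event the report of independence is correct. By homogeneity, $\sum_yd_{xy}=P_X(x)\Delta_x$. By Lemma 3, $\sum_xP_X(x)\Delta_x\le2I(X;Y)$. Hence, when $d_{xy}>0$,
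$$G(x,y)\ge\frac{c_0}{640}\cdot\frac{P_X(x)\Delta_x}{2I(X;Y)}\cdot\frac{d_{xy}}{2P_X(x)\Delta_x},$$
which is (1). The costs follow from the description of the algorithm. □

### 3.2 Approximate Top-$k$ and Filtering Query Processing

**Theorem 1.** *With probability at least $1-p_f$, an $\epsilon$-estimate of $I(X;Y)$ can be computed from $O(\epsilon^{-2}\log N\log(N/p_f))$ products. On an acyclic join, both queries of Definition 2 can be answered, with the same probability, in*
$$O\big(h\,\epsilon^{-2}\log N\log(hN/p_f)\big)$$
*passes. For a fixed schema and polynomially bounded multiplicities, their expected running time is $\tilde O(hn/\epsilon^2)$.*

*Proof.* Run Algorithm 1 with failure probability $p_f/2$, and output 0 if it reports independence. Otherwise draw $(x,y)\sim G$ and set
$$V=\frac{P_X(x)P_Y(y)}{G(x,y)}\ \varphi\!\left(\frac{NN_{xy}}{N_xN_y}\right).$$
By (1), $G$ is positive wherever the $\varphi$-term is positive, so $\mathbb EV=I(X;Y)$. The argument of $\varphi$ is at most $N$. Lemma 3 and (1) therefore give $0\le V\le\Lambda I(X;Y)/c_1$ with $\Lambda=O(\log N)$. By the Chernoff bound, the mean of $O(\epsilon^{-2}\Lambda\log(4/p_f))$ independent copies is an $\epsilon$-estimate with probability at least $1-p_f/2$.

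For the queries, compute an $(\epsilon/2)$-estimate of each score with failure probability $p_f/h$. The first top-$k$ condition is immediate. The $i$-th largest estimate is at least $(1-\epsilon/2)s_i^*$, so
$$s(\alpha_i)\ge\frac{1-\epsilon/2}{1+\epsilon/2}\,s_i^*\ge(1-\epsilon)s_i^*.$$
For filtering, return the candidates whose estimate is at least $\eta$. This is correct because $(1-\epsilon/2)(1+\epsilon)\ge1\ge(1+\epsilon/2)(1-\epsilon)$. □

**Precision.** Here and in Section 4, all sampling probabilities are ratios of $O(\log N)$-bit integers. By Lemma 3, a nonzero mutual information is at least $1/(4N^4)$. It therefore suffices to evaluate logarithms to $O(\log(N/\epsilon))$ bits.

## 4 EXTENSION TO ATTRIBUTE SETS

We now estimate $I=I(S;T)$ for arbitrary disjoint sets. Theorem 1 alone is too slow, since $S$ may take far more than $n^w$ values. We apply Algorithm 1 only to small pieces of $S$ and $T$ and then combine the samplers.

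### 4.1 Decomposing the Join

The next two lemmas are proved in Section 5. A set is *covered by $w$ tables* if it lies in the union of at most $w$ of the sets $e_i$.

**Lemma 6.** *If $X$ and $Y$ are each covered by $w$ tables of an acyclic schema, then a product with their contingency matrix takes $\tilde O(n^w)$ time.*

The matrix itself may have $\Theta(n^{2w})$ nonzero entries, and the two covers may interleave arbitrarily in the join tree.

**Lemma 7.** *Let $S,T$ have information width $w$. They can be enlarged to disjoint sets with the same mutual information for which the following holds. There is a junction tree with bags $K_1,\dots,K_r$, where $r\le m$ and $\bigcup_jK_j=S\cup T$, such that:*

*(a) $P_{S\cup T}$ is a product of nonnegative functions, one per bag;*

*(b) each of the sets $K_j\cap S$ and $K_j\cap T$ is covered by $w$ tables.*

From now on $S$ and $T$ are the enlarged sets, and $P=P_{S\cup T}$. Let $\mathcal K$ be the list $K_1,\dots,K_r,Z_2,\dots,Z_r$, with $Z_j$ as in Lemma 2.

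**The reference distribution.** The sets $K_j\cap S$ form a junction tree on $S$. Let $Q_S=(P_S)^*$ with respect to this tree. Define $Q_T$ in the same way, and put $Q=Q_S\otimes Q_T$. By Lemma 2, every $K\in\mathcal K$ satisfies $Q_K=P_{K\cap S}\otimes P_{K\cap T}$. Hence
$$I_K:=\mathrm{KL}(P_K\|Q_K)=I(K\cap S;K\cap T)\le I,\tag{2}$$
where $I_K=0$ if $K$ misses $S$ or $T$. The support of $Q$ contains that of $P$. All positive values of $Q$, $Q_S$ and $Q_T$ are at least $N^{-2r}$.

In general $Q$ differs from $P_S\otimes P_T$. The next lemma shows that it can still serve as the reference. Write $\theta(a,b)=|a-b|/(a+b)$, so that $\Delta(a,b)=(a+b)\theta(a,b)^2$.

**Lemma 8.**

*(a) $\mathrm{KL}(P\|Q)\le\sum_jI_{K_j}\le rI$.*

*(b) $I=\mathrm{KL}(P\|Q)-\mathrm{KL}(P_S\|Q_S)-\mathrm{KL}(P_T\|Q_T)$.*

*(c) Every assignment $o$ with $Q(o)>0$ satisfies*
$$\theta(P(o),Q(o))\le\sum_{K\in\mathcal K}\theta(P_K(o_K),Q_K(o_K)).$$

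*Proof.* By Lemmas 2 and 7, on the support of $P$ we have
$$\ln\frac PQ=\sum_{j\ge1}\ln\frac{P_{K_j}}{Q_{K_j}}-\sum_{j\ge2}\ln\frac{P_{Z_j}}{Q_{Z_j}}.\tag{3}$$
Taking expectations under $P$ gives $\mathrm{KL}(P\|Q)=\sum_jI_{K_j}-\sum_jI_{Z_j}$. With (2), this proves (a). For (b), take the expectation under $P$ of
$$\ln\frac P{P_SP_T}=\ln\frac PQ-\ln\frac{P_S}{Q_S}-\ln\frac{P_T}{Q_T}.$$

For (c), suppose first that $P(o)=0$. Since $P=P^*$, some bag marginal of $P$ vanishes at $o$, and the corresponding term on the right is 1. If $P(o)>0$, use (3) and the identity $\theta(a,b)=\tanh(\frac12|\ln(a/b)|)$. The claim follows because $\tanh$ is increasing and subadditive on $[0,\infty)$. □

### 4.2 Approximate Mutual Information

**Main algorithm.** Let $\psi(z)=\varphi(z)/(z-1)$, with $\psi(1)=0$, so that $(a-b)\psi(a/b)=b\,\varphi(a/b)$. For $o=(s,t)$ in the support of $Q$, define
$$g(o)=\psi\!\left(\frac{P(o)}{Q(o)}\right)-\psi\!\left(\frac{P_S(s)}{Q_S(s)}\right)-\psi\!\left(\frac{P_T(t)}{Q_T(t)}\right).$$
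Multiply by $P(o)-Q(o)$ and sum over $o$. Summing out $t$ in the second term and $s$ in the third gives the three divergences of Lemma 8(b). Therefore
$$I=\sum_o\big(P(o)-Q(o)\big)\,g(o).\tag{4}$$
Algorithm 2 estimates this sum. By Lemma 8(c), $P$ and $Q$ can differ substantially only where some local pair $P_K,Q_K$ does. So we draw a local discrepancy first and then extend it to a full assignment.

**Algorithm 2: Mutual Information of Attribute Sets**

1. Tabulate $P_{K\cap S}$ and $P_{K\cap T}$ for all $K\in\mathcal K$.
2. For each $K\in\mathcal K$ meeting both sets, run Algorithm 1 on $(K\cap S,K\cap T)$ with failure probability $p_f/(4r)$. Let $\mathcal K'$ list those $K$ for which it returns a distribution $G_K$. If $\mathcal K'$ is empty, return 0.
3. Define a distribution $G$ as follows. Choose $K$ uniformly from $\mathcal K'$ and draw $o_K\sim G_K$. If $P_K(o_K)>0$, extend $o_K$ to $o$ using $P(\cdot\mid o_K)$ or $Q(\cdot\mid o_K)$, each with probability $1/2$. Otherwise extend it using $Q(\cdot\mid o_K)$.
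4. In each trial, draw $o\sim G$ and compute $V=(P(o)-Q(o))\,g(o)/G(o)$.
5. Return the median of $\Theta(\log(4/p_f))$ means, each over $\Theta(r^5\epsilon^{-2}\log^2N)$ independent trials.

**Theoretical analysis.**

**Theorem 2.** *Fix an acyclic schema and disjoint attribute sets $S,T$ of information width $w$. On tables with $n$ tuples and polynomially bounded multiplicities, Algorithm 2 returns an $\epsilon$-estimate of $I(S;T)$ with probability at least $1-p_f$. Its expected running time is $\tilde O(n^w/\epsilon^2)$.*

*Proof.* All calls to Algorithm 1 succeed with probability at least $1-p_f/2$. Condition on their outputs in this event. If $\mathcal K'$ is empty, then every $I_K$ is zero, and $I=0$ by Lemma 8(a, b). Otherwise $I>0$ by (2).

*The proposal distribution.* Fix $o$ in the support of $Q$. We omit it from the notation and write $\theta_K=\theta(P_K,Q_K)$. Given $K$ and $o_K$, Step 3 produces $o$ with probability at least $(P+Q)/(2(P_K+Q_K))$. By (1) and (2), $G_K\ge c_1(P_K+Q_K)\theta_K^2/I$ for $K\in\mathcal K'$. For all other $K$ we have $\theta_K=0$. Since $|\mathcal K|\le2r$,
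$$G\ \ge\ \frac{c_1(P+Q)}{4rI}\sum_{K\in\mathcal K}\theta_K^2\ \ge\ \frac{c_1}{8r^2I}\cdot\frac{(P-Q)^2}{P+Q}.\tag{5}$$
The second step uses the Cauchy–Schwarz inequality and Lemma 8(c). In particular, $G>0$ wherever $P\ne Q$, so (4) gives $\mathbb EV=I$.

*The variance.* By (5),
$$\mathbb EV^2\le\frac{8r^2I}{c_1}\sum_o\big(P(o)+Q(o)\big)\,g(o)^2.$$
Lemma 3 with $B=N^{2r}$ gives $|\psi(a/b)|\le\Lambda\,\theta(a,b)$ for each of the three ratios in $g$, where $\Lambda=O(r\log N)$. Hence
$$\begin{aligned}\sum_o(P+Q)\,g^2&\le3\Lambda^2\big[\Delta(P,Q)+\Delta(P_S,Q_S)+\Delta(P_T,Q_T)\big]\\&\le6\Lambda^2\big[\mathrm{KL}(P\|Q)+\mathrm{KL}(P_S\|Q_S)+\mathrm{KL}(P_T\|Q_T)\big]\\&\le12\Lambda^2\,\mathrm{KL}(P\|Q)\ \le\ 12r\Lambda^2I.\end{aligned}$$
The second line uses Lemma 3. The last line uses Lemma 8(b) and then Lemma 8(a). Thus $\mathbb EV^2\le96r^3\Lambda^2I^2/c_1$. By Chebyshev's inequality, each mean in Step 5 is an $\epsilon$-estimate with probability at least $3/4$. The median then fails with probability at most $p_f/2$.

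*The running time.* By Lemmas 6 and 7, Steps 1 and 2 take $\tilde O(n^w)$ expected time. In a trial, passes give the values of $P$, $P_S$, $P_T$ and every $P_K$ at $o$, and a sample from $P(\cdot\mid o_K)$. The tables of Step 1 give the values of $Q$, $Q_S$, $Q_T$ and every $Q_K$. They also give a sample from $Q(\cdot\mid o_K)$: start at a bag containing $K$, complete that bag, and proceed outward as in Lemma 2, separately for $S$ and $T$. Evaluating $G(o)$ requires these values and one product for each $G_K$. A trial therefore costs $\tilde O(n^w)$. □

As in Theorem 1, this answers top-$k$ and filtering queries whose candidates are attribute sets disjoint from the target, with $w$ the largest width among them.

### 4.3 Approximate Entropy

For entropy the width plays no role, and probability queries in the style of [2] suffice.

**Theorem 3.** *Fix an acyclic schema and any attribute set $S$. With polynomially bounded multiplicities, an $\epsilon$-estimate of $H(S)$ can be computed with probability at least $1-p_f$ in expected time $\tilde O(n/\epsilon^2)$.*

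*Proof.* Let $s^*$ assign to each attribute of $S$ one of its most frequent values, and compute $\pi=P_S(s^*)$ by a pass. If $\pi=1$, return 0. Otherwise
$$H(S)=-\pi\ln\pi+(1-\pi)\,\mathbb E\big[-\ln P_S(s)\mid s\ne s^*\big].$$
Any $s\ne s^*$ uses some attribute value of probability at most $1/2$. The variable inside the expectation therefore lies in $[\ln2,\ln N]$, and $O(\epsilon^{-2}\log N\log(2/p_f))$ samples suffice.

Split the event $s\ne s^*$ according to the first attribute on which $s$ differs from $s^*$. Each part is a conjunction of single-attribute conditions. A conditional sample and its probability thus cost $O(1)$ passes. □

## 5 THEORETICAL ANALYSIS

This section contains the deferred proofs.

**Proof of Lemma 3.** By homogeneity, take $b=1$ and $a=z$. For $z>0$, the inequality $\ln\sqrt z\ge1-1/\sqrt z$ gives
$$\varphi(z)\ge(\sqrt z-1)^2\ge\frac{(z-1)^2}{2(z+1)},$$
and this also holds at $z=0$.

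For the upper bound, $\ln z\le z-1$ gives $\varphi(z)\le(z-1)^2$. This is at most $4\Delta(z,1)$ when $z\le3$. When $z\ge3$, we have $\varphi(z)\le z\ln B$ and $\Delta(z,1)\ge z/3$. □

**Proof of Lemma 4.** Let $\xi=p(y)/q(y)-1$ for $y\sim q$. Then $\xi\ge-1$, $\mathbb E\xi=0$ and $\Delta=\mathbb E[\xi^2/(2+\xi)]$. Put $\gamma(z)=e^{-z}-1+z\ge0$. We claim that for all $z\ge-1$,
$$\frac{z^2}{2(2+z)}\le\gamma(z)\le\frac{2z^2}{2+z},\qquad\gamma(2z)\le\frac{9z^2}{2+z}.\tag{6}$$

On $[-1,0]$, these follow from $z^2/2\le\gamma(z)\le(e-2)z^2$, from $\gamma(2z)\le(e^2-3)z^2$, and from $1\le2+z\le2$.

For $z\ge0$, we have $\gamma(z)\le\min\{z^2/2,z\}\le2z^2/(2+z)$. Applying this at $2z$ gives the last inequality of (6). The function $(2+z)e^{-z}-2+z$ vanishes at 0 and has derivative $1-(1+z)e^{-z}\ge0$. So it is nonnegative, which rearranges to $\gamma(z)\ge z^2/(2+z)$. This proves (6).

By independence, $\mathbb Ee^{-\Xi}=(1+\mathbb E\gamma(\xi))^M$ and $\mathbb Ee^{-2\Xi}=(1+\mathbb E\gamma(2\xi))^M$. Hence
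$$1+M\Delta/2\le\mathbb Ee^{-\Xi}\le e^{2M\Delta},\qquad\mathbb Ee^{-2\Xi}\le e^{9M\Delta}.$$

For (a), we have $\mathbb E\gamma(\Xi)\le e^{2M\Delta}-1\le2.6M\Delta$. Since $\gamma(z)>0.14$ for $z\le-1/2$, Markov's inequality gives the claim. For (b), the Cauchy–Schwarz inequality gives
$$3\le\mathbb Ee^{-\Xi}\le e+\sqrt{e^{72}\Pr[\Xi\le-1]}.$$
We may therefore take $c_0=(3-e)^2e^{-72}$. □

**Proof of Lemma 6.** A *selection* $\tau$ picks one tuple at each node of the join tree so that neighboring tuples agree on their shared attributes. Its weight $\mu(\tau)$ is the product of the multiplicities. Selections correspond to the distinct records of the join.

Let $\mathbf a$ and $\mathbf b$ be lists of $\ell\ge1$ nodes each, with repetitions allowed. Write $\tau_{\mathbf a}$ for the list of tuples that $\tau$ picks at $\mathbf a$. The *transfer* of an array $g$ from $\mathbf b$ to $\mathbf a$ is the array
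$$f(\sigma)=\sum_{\tau:\ \tau_{\mathbf a}=\sigma}\mu(\tau)\,g(\tau_{\mathbf b}).$$
We show that a transfer takes $O(n^\ell)$ operations, for every $\ell$, by induction on the number of nodes. Call a tree edge *balanced* if each of its sides contains as many entries of $\mathbf a$ as of $\mathbf b$.

*Case 1: all edges are balanced.* This includes the one-node tree. The number of entries at a node is $\ell$ minus the numbers in the branches leaving it. So $\mathbf a$ and $\mathbf b$ agree up to order. After reordering, $f(\sigma)$ is $g(\sigma)$ times the total weight of the selections extending $\sigma$. Fix the first $\ell-1$ tuples of $\sigma$ in all possible ways, and run one pass for each. This takes $O(n^\ell)$ operations.

*Case 2: some edge $uv$ is unbalanced.* Let side 1 contain $u$ and side 2 contain $v$. Split the lists accordingly into $\mathbf a_1,\mathbf a_2$ and $\mathbf b_1,\mathbf b_2$. Name the sides so that
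$$\lambda=|\mathbf b_1|-|\mathbf a_1|=|\mathbf a_2|-|\mathbf b_2|\ge1.$$
We proceed in three steps.

1. For each choice of $\tau_{\mathbf b_2}$, transfer $g(\cdot,\tau_{\mathbf b_2})$ within side 1, from $\mathbf b_1$ to the list $\mathbf a_1$ extended by $\lambda$ copies of $u$. This gives an array $f_1(\tau_{\mathbf a_1},\tau_u,\tau_{\mathbf b_2})$. By induction, the cost is $O(n^{|\mathbf b_2|}\cdot n^{|\mathbf b_1|})=O(n^\ell)$.
2. Let $f_2(\tau_{\mathbf a_1},\tau_v,\tau_{\mathbf b_2})$ be the sum of $f_1$ over the tuples $\tau_u$ that agree with $\tau_v$. Grouping by the shared attributes costs $O(n)$ for each pair $(\tau_{\mathbf a_1},\tau_{\mathbf b_2})$. The total is $O(n^{\ell-\lambda+1})=O(n^\ell)$.
3. For each choice of $\tau_{\mathbf a_1}$, transfer $f_2(\tau_{\mathbf a_1},\cdot,\cdot)$ within side 2, from the list $\mathbf b_2$ extended by $\lambda$ copies of $v$ to $\mathbf a_2$. The cost is $O(n^{|\mathbf a_1|}\cdot n^{|\mathbf a_2|})=O(n^\ell)$.

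A selection on the whole tree is a pair of selections on the two sides that agree across $uv$, and its weight is the product of their weights. So Step 3 outputs $f$, which completes the induction.

Finally, take $\ell=w$, and let $\mathbf a$ cover $X$ and $\mathbf b$ cover $Y$. Given a vector $(g_y)$, set $g(\tau_{\mathbf b})=g_y$ if $\tau_{\mathbf b}$ determines the column $y$, and $g(\tau_{\mathbf b})=0$ otherwise. Summing $f(\sigma)$ over all $\sigma$ with $X$-value $x$ gives $\sum_yN_{xy}g_y$. Transferring the all-ones array identifies the occurring values. Products with the transpose are symmetric. □

**Proof of Lemma 7.** Let $C$ be a hidden component. Every table meeting $C$ has all its attributes in $C\cup\partial C$. The distribution of a record is proportional to the product of the multiplicities, so $C$ is independent of all remaining attributes given $\partial C$.

If $\partial C\subseteq S$, it follows that $I(C;T\mid S)=0$. By the chain rule, adding $C$ to $S$ leaves $I(S;T)$ unchanged. The case $\partial C\subseteq T$ is symmetric. Absorb every component that is not a bridge in this way. Distinct components are non-adjacent, so the bridges and their boundaries do not change.

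For a bridge $C$, the tables meeting $C$ form a subtree of the join tree. Indeed, each attribute of $C$ occupies a subtree, the subtrees of adjacent attributes intersect, and $C$ is connected. Different bridges give disjoint subtrees, since a table meeting two of them would make them adjacent.

Contract each such subtree into one node with bag $C\cup\partial C$. The result is a junction tree, and the distribution of a record is still a product of one function per bag. The attributes of $C$ now occur in a single bag, so summing them out leaves a function of $\partial C$. This proves (a). Every resulting bag is either some $e_i$ or the boundary of a bridge. Lemma 1 and Definition 3 then give (b). □

## 6 LOWER BOUNDS

In the *$w$-Orthogonal Vectors* problem, we are given $w$ lists of $\nu$ vectors in $\{0,1\}^d$, with $d=O(\log^2\nu)$. Write $a^i_1,\dots,a^i_\nu$ for list $i$. The task is to decide whether some $x\in\{1,\dots,\nu\}^w$ has
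$$\mathrm{ip}(x):=\sum_{j=1}^d\prod_{i=1}^wa^i_{x_i}(j)=0.$$
Randomized SETH implies that, for all fixed $w\ge2$ and $\delta>0$, this problem has no bounded-error algorithm running in time $O(\nu^{w-\delta})$ [20, 22].

Our reduction gives every $x$ one record with target value 0. If $x$ is not orthogonal, it also receives many records whose target values are evenly split, and these hide the bias of the single record.

**Theorem 4.** *Assume randomized SETH. Fix an acyclic schema, disjoint sets $S,T$ of information width $w\ge2$, and constants $c,\delta>0$. Consider instances with $n$ tuples and multiplicities at most $n^{w+4c+2}$. No algorithm with expected running time $O(n^{w-\delta})$ outputs, on every such instance and with probability at least $2/3$, a number in $[\,n^{-c}I(S;T),\ n^cI(S;T)\,]$.*

*Proof.* After exchanging $S$ and $T$ if necessary, there is a bridge $C$ with pairwise non-adjacent attributes $x_1,\dots,x_w\in\partial C\cap S$ and an attribute $t\in\partial C\cap T$.

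Take an instance of $w$-Orthogonal Vectors. We may assume that every list contains the all-ones vector. Adding it does not change the answer, because replacing it in an orthogonal tuple by any original vector preserves orthogonality. Put $W=\nu^{\lceil w+4c+1\rceil}$.

*The tables.* Let each $x_i$ range over $\{1,\dots,\nu\}$, let $t$ range over $\{0,1\}$, and let the attributes of $C$ range over $\{0,\dots,d\}$. All other attributes are constant. Give each table, with multiplicity 1, all tuples in which its attributes from $C$ are equal to one another. No table contains two of the $x_i$, so there are $O(\nu d)$ tuples. Since $C$ is connected, all its attributes share one value $j$ in each record of the join.

For each $i$, choose a table containing $x_i$ and an attribute of $C$, and multiply its multiplicities by $f_i(j,x_i)$. Choose a table containing $t$ and an attribute of $C$, and multiply its multiplicities by $f_0(j,t)$. Here
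$$f_i(j,x_i)=\begin{cases}a^i_{x_i}(j)&j\ge1,\\1&j=0,\end{cases}\qquad f_0(j,t)=\begin{cases}W&j\ge1,\\1-t&j=0.\end{cases}$$
Delete the tuples of multiplicity zero. For large $\nu$ we have $\nu\le n\le\nu^2$, and all multiplicities are at most $W\le n^{w+4c+2}$.

The other attributes of $S$ and $T$ are constant, so $I=I(x_1,\dots,x_w;t)$. The joint counts are
$$N_{x,0}=W\,\mathrm{ip}(x)+1,\qquad N_{x,1}=W\,\mathrm{ip}(x).$$
We use the identity $I=\sum_x(N_x/N)\,\mathrm{KL}(P_{t|x}\|P_t)$, whose terms are nonnegative.

*Case 1: some $x$ is orthogonal.* The all-ones vectors ensure that $N\ge2W+\nu^w\ge3\nu^w$. Hence $P_t(0)=\frac12+\frac{\nu^w}{2N}\le\frac23$. The orthogonal $x$ occurs exactly once, with $t=0$. Its term alone gives
$$I\ge\frac{\ln(3/2)}N>\frac{0.4}N.$$

*Case 2: no $x$ is orthogonal.* Now $N_x\ge2W$ for all $x$. Replacing $P_t$ by the uniform distribution in the identity adds $\mathrm{KL}(P_t\|\text{uniform})\ge0$. The KL divergence is at most the $\chi^2$-divergence, and the $\chi^2$-divergence of $P_{t|x}$ from uniform is $N_x^{-2}$. Therefore
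$$I\le\frac1N\sum_x\frac1{N_x}\le\frac{\nu^w}{2WN}\le\frac{\nu^{-4c-1}}{2N}.$$

Since $n^c\le\nu^{2c}$, a valid output exceeds $0.4\,\nu^{-2c}/N$ in Case 1 and is at most $0.25\,\nu^{-2c}/N$ in Case 2. One pass computes $N$. We would thus decide the instance in expected time $\tilde O(\nu^{w-\delta}+\nu)$. Truncating and repeating the algorithm contradicts randomized SETH. □

**Corollary 1.** *For all $w\ge2$ and $c>0$, there are an acyclic schema and disjoint sets of width $w$ for which Theorem 4 holds with all multiplicities equal to 1.*

*Proof.* Apply the construction to the tables $R_0(J,t)$ and $R_i(J,x_i)$, with $W$ replaced by 1 in $f_0$. Add $\lceil w+4c+1\rceil$ tables, each containing $J$ and a new hidden attribute. Each holds $\nu$ tuples for every $J\ge1$ and one tuple for $J=0$. These tables restore the factor $W$. The width is still $w$, and there are still $O(\nu d)$ tuples. □

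**Corollary 2.** *Assume randomized SETH. There is a constant $b$ such that, for every $\delta>0$, no $O(n^{2-\delta})$-time algorithm computes $I(x_1;x_2)$ within additive error $n^{-b}$ on the join of $R_1(J,x_1)$ and $R_2(J,x_2)$ with polynomially bounded multiplicities.*

*Proof.* Take the construction for $w=2$ and $c=1$. We may assume that no vector is zero. We have
$$I(x_1,x_2;t)=H(x_1,x_2)-\sum_{z\in\{0,1\}}P_t(z)\,H(x_1,x_2\mid t=z).$$
Each of the three entropies is a joint entropy over a two-table join with between $\nu$ and $O(\nu d)$ tuples. To obtain these joins, multiply the multiplicities of $R_1$ by $f_0(j,0)+f_0(j,1)$, by $f_0(j,0)$, or by $f_0(j,1)$.

In each join, $H(x_1,x_2)=H(x_1)+H(x_2)-I(x_1;x_2)$, and passes give both marginals. Since $N=\nu^{O(1)}$, three calls with a large enough constant $b$ determine $I(x_1,x_2;t)$ within $0.01/N$. This separates the two cases. □

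## 7 RELATED WORK

Wang and Ding [21] and Chen and Wang [6] study these queries on a stored table. Schleich et al. [18] compute mutual information over joins exactly from group-by counts. Santos et al. [17] estimate it from coordinated samples of many-to-one joins and evaluate the accuracy experimentally. To our knowledge, no earlier algorithm achieves relative error in near-linear time for all scores, even on a two-table many-to-many join.

Several of our ingredients have precedents. Cohen [8] estimates the sparsity of a matrix product without forming it. Woodruff and Zhang [23] estimate norms of matrix products by sketching rows coarsely and then sampling rows, which is also the outline of Section 3. Exponential moments of linear sketches appear in the entropy sketch of Clifford and Cosma [7]. Pettie and Wang [16] build general sketches from Lévy processes observed at geometrically spaced times, and Lemma 4 is in that spirit. Guha et al. [13] show that information divergences admit no small relative-error sketches when both distributions arrive in a stream. Our sketch avoids that barrier because it is chosen after the reference distribution is known.

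Sampling where two distributions disagree was used by Feng et al. [12] to approximate total variation distance with relative error. Bhattacharyya et al. [4] give an approximation scheme for that distance between weighted tree automata on a common tree. Total variation does not determine mutual information within a constant factor, so it does not yield our guarantees. Feng and Fu [11] approximate KL divergence between Ising models with bounded marginals, given sampling and counting oracles.

Information width is a two-sided variant of the quantified star size of Durand and Mengel [9], for which Mengel [15] proves SETH lower bounds on counting. Star size measures the whole boundary of every hidden component. Our width ignores components that are not bridges and measures the two sides of a bridge separately. For the join in Corollary 2, the star size is 2 and the information width is 1.

## 8 CONCLUSION

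On a fixed acyclic schema with polynomially bounded multiplicities, the mutual information of two disjoint attribute sets can be estimated with relative error $\epsilon$ in time $\tilde O(n^w/\epsilon^2)$, however small the score is. This is near-linear for the top-$k$ and filtering queries of [6]. For $w\ge2$, the exponent is optimal under randomized SETH.

The results are theoretical: we have not optimized the constants, which are large in our analysis, or run experiments. Three cases remain open: the exponent for every schema when multiplicities are not allowed, cyclic joins, and conditional mutual information.
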